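# ONE-PARAMETRIC SCHEMES FOR COMPLEMENTARITY CONSTRAINTS: HAUSDORFF DISTANCE, REACH AND THE EFFECT OF AGGREGATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
A one-parametric scheme replaces the set $\{0\le x\perp y\ge0\}\subset\mathbb R^{2m}$ by a more regular one. We measure its cost by the quotient $\Gamma$ of the Euclidean Hausdorff distance between the two sets and the reach of the new set. Of seven known schemes, six have $\Gamma\ge\sqrt m/10$, whereas the aggregated smoothing $x^Ty=\tau$ has $\Gamma=1$. The aggregated regularisation $x^Ty\le\tau$ has $\Gamma=1/\sqrt2$. We prove that this value is asymptotically optimal in two classes: the downward closed regularisations, and the sets invariant under each exchange $x_i\leftrightarrow y_i$. In the second class the best value is $1/\sqrt2-\Theta(m^{-1/2})$. For systems with $k\geq1$ equations that satisfy LICQ and the sign condition of C-stationarity, the best quotient has order $\sqrt k$. For $C^2$ systems with these two properties, preserving every non-degenerate minimiser forces $k=m$ and $\Gamma\ge(3-2\sqrt2)\sqrt m$.

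**KEYWORDS:** complementarity constraints, smoothing, regularisation, reach, non-degeneracy.

**MSC:** 90C33, 49J53.

**RESUMEN**
Comparamos esquemas paramétricos para $m$ restricciones de complementariedad mediante el cociente entre la distancia de Hausdorff y el alcance. La regularización agregada tiene cociente $1/\sqrt2$, asintóticamente óptimo entre los conjuntos simétricos y entre las regularizaciones cerradas hacia abajo. Con $k\ge1$ ecuaciones, bajo LICQ y la condición de signo de la C-estacionariedad, el mejor cociente es de orden $\sqrt k$.

**PALABRAS CLAVE:** complementariedad, suavización, regularización, alcance.

## 1. INTRODUCTION

Consider the mathematical program with complementarity constraints (MPCC)

$$\min f(w)\quad s.t.\quad g(w)\le0,\quad (r(w),s(w))\in\mathcal C,$$

where

$$\mathcal C=\{z=(x,y)\in\mathbb R^m\times\mathbb R^m\mid x,y\ge0,\ x_iy_i=0,\ i=1,\dots,m\}.$$

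A one-parametric scheme puts a closed set $\Sigma_\tau$, $\tau>0$, in the place of $\mathcal C$. Bouza, Quintana and Still [1] compare seven schemes. Two of them are the smoothings

$$\mathcal M^Q_\tau=\{z\ge0\mid x_iy_i=\tau,\ i=1,\dots,m\},\qquad \mathcal M^P_\tau=\{z\ge0\mid x^Ty=\tau\}.$$

The others are the regularisation $\mathcal M^S_\tau=\{z\ge0\mid x_iy_i\le\tau,\ i=1,\dots,m\}$ of [12] and those of [9], [6], [14] and [13]. We add the aggregated regularisation considered in [10],

$$\mathcal M^A_\tau=\{z\ge0\mid x^Ty\le\tau\}.$$

It is observed in [1] that the seven Hausdorff distances have the same order once $\tau$ is normalised. The comparison is then decided by non-degeneracy, which favours $\mathcal M^Q_\tau$.

Since $\mathcal C$ is a cone, any finite distance can be reduced by rescaling. So we ask how much regularity a scheme obtains at a given distance, and how this depends on $m$. The *reach* of a nonempty closed set $\Sigma$ is the supremum of the numbers $R$ such that every point at distance less than $R$ from $\Sigma$ has a unique nearest point in $\Sigma$. Let $\delta(\Sigma)$ be the Hausdorff distance between $\Sigma$ and $\mathcal C$, and put

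$$\Gamma(\Sigma)=\frac{\delta(\Sigma)}{\operatorname{reach}\Sigma},$$

with $\Gamma=\infty$ if the distance is infinite or the reach is zero. This number is invariant under scaling, so for each of the eight schemes it does not depend on $\tau$. Small values are good.

The quotient reverses the preference of [1]. Among the seven schemes, only $\mathcal M^P_\tau$ has a quotient that stays bounded as $m$ grows. Our main result is that the value $\Gamma(\mathcal M^A_\tau)=1/\sqrt2$ is asymptotically optimal in each of the following classes, although for each $m$ it can be improved slightly.

- $\Sigma$ is *symmetric* if, for each $i$, it is invariant under the exchange of $x_i$ and $y_i$. All eight schemes are symmetric.
- $\Sigma$ is a *downward closed regularisation* if $\mathcal C\subset\Sigma\subset\mathbb R^{2m}_+$ and $0\le z'\le z\in\Sigma$ implies $z'\in\Sigma$. No symmetry is required.

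We also show that the two criteria conflict. Under LICQ and the sign condition of C-stationarity, a $C^2$ scheme that preserves every non-degenerate minimiser has a quotient of order at least $\sqrt m$.

The estimates in [1, 2, 10] concern the dependence on $\tau$ for a fixed problem. The inheritance of non-degeneracy by $\mathcal M^S_\tau$ and $\mathcal M^Q_\tau$ is analysed in [7]. The work closest to our question is that of Samakhoana and Grimmer [11], who determine the optimal trade-off between distance and smoothness for convex approximations of convex cones. Their theory does not cover the non-convex set $\mathcal C$. Dimension-free regularisation of non-convex objects goes back to Lasry and Lions [8] for functions; see [3] for sets and [15] for a penalty method for MPCC. To our knowledge, lower bounds for the approximation of $\mathcal C$ in growing dimension have not been given.

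All results concern sets in the space of the values $(x,y)=(r,s)$, with the Euclidean norm. This is the canonical model of [1, 2]: near a point where MPCC-LICQ holds and all pairs are biactive, $r$ and $s$ are part of a system of coordinates.

Section 2 collects facts on the reach. Section 3 evaluates the known schemes and introduces a new one. Section 4 proves the optimality results, and Section 5 treats equations and non-degeneracy.

We write $z_i=(x_i,y_i)$ and $L=\{(a,b)\ge0\mid ab=0\}$, so that $\mathcal C=L^m$. The vector of ones is $\mathbf 1$, the positive part of $z$ is $z^+$, and $d(z,\Sigma)$ is the distance from $z$ to $\Sigma$.

## 2. PRELIMINARIES

Let $N(z)$ be the polar of the tangent cone of $\Sigma$ at $z$. If $z$ is a nearest point of $\bar z$, then $\bar z-z\in N(z)$. Under LICQ, $N(z)$ consists of the combinations of active gradients allowed in the KKT conditions.

By [5, Theorems 4.8 and 4.18], $\operatorname{reach}\Sigma\ge R$ if and only if

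$$\xi^T(z'-z)\le\frac{\|\xi\|\,\|z'-z\|^2}{2R}\qquad\text{for all }z,z'\in\Sigma,\ \xi\in N(z).\tag{2.1}$$

In that case $d(\cdot,\Sigma)$ is $C^1$ on $\{0<d<R\}$, with gradient $(z-\pi(z))/d(z,\Sigma)$, where $\pi(z)$ is the nearest point.

Inequality (2.1) explains the role of the reach in optimisation. If $f$ is $\mu$-strongly convex, then every KKT point of $f$ on $\Sigma$ with $\|\nabla f\|\le\mu R$ is a global minimiser.

**Lemma 2.1.** *Let $\operatorname{reach}\Sigma\ge1$.*

*(a) If $0<d=d(z,\Sigma)<1$ and $n=(z-\pi(z))/d$, then the open unit ball centred at $z+(1-d)n$ misses $\Sigma$.*

*(b) If $p,q\in\Sigma$ and $\|p-q\|=2t<2$, then their midpoint is within $1-\sqrt{1-t^2}$ of $\Sigma$.*

*Proof:* Part (a) is (2.1) at $\pi(z)$. For (b), the distance $d$ of the midpoint is at most $t$. If $d>0$, let $c$ be the centre given by (a). Then $1\le\frac12(\|p-c\|^2+\|q-c\|^2)=(1-d)^2+t^2$. □

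**Lemma 2.2.** *Let $\Sigma$ be a downward closed regularisation. Then $\bar z$ and $\bar z^+$ have the same nearest points in $\Sigma$, and each of them satisfies $z\le\bar z^+$.*

*Proof:* If $z\in\Sigma$ violates $z\le\bar z^+$, then $\min(z,\bar z^+)\in\Sigma$ is strictly nearer to both points. For $0\le z\le\bar z^+$ we have $\|\bar z-z\|^2=\|\bar z^+-z\|^2+\|\bar z-\bar z^+\|^2$. □

To prove a bound $\Gamma(\Sigma)\ge c$ it suffices, by scaling, to assume $\operatorname{reach}\Sigma\ge1$ and to show $\delta(\Sigma)\ge c$. We do so without further comment.

## 3. THE QUOTIENT OF THE SCHEMES

### 3.1. Cases $\mathcal M^P_\tau$ and $\mathcal M^A_\tau$

**Theorem 3.1.** *For every $m$, both sets have reach $\sqrt{2\tau}$. Moreover, $\Gamma(\mathcal M^P_\tau)=1$ and $\Gamma(\mathcal M^A_\tau)=1/\sqrt2$.*

*Proof:* Let $z^*$ have first pair $(\sqrt\tau,\sqrt\tau)$ and all other pairs zero. On both sets

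$$d(z,\mathcal C)^2=\sum_i\min(x_i,y_i)^2\le\tau,$$

with equality at $z^*$. Hence $\delta(\mathcal M^A_\tau)=\sqrt\tau$. For $z\in\mathcal C$, the segment from $z$ to $z+z^*$ meets $\mathcal M^P_\tau$. On $\mathcal M^P_\tau$ we have $\|z\|^2\ge2\tau$. So $\delta(\mathcal M^P_\tau)=\sqrt{2\tau}$.

LICQ holds on both sets, because $x^Ty=\tau$ implies that some pair is positive. The normals are $\xi=a(y,x)-\lambda$ with $\lambda\ge0$ and $\lambda^Tz=0$. Here $a=0$ unless $x^Ty=\tau$, and $a\ge0$ in the case of $\mathcal M^A_\tau$. For feasible $z'$,

$$\xi^T(z'-z)=a(x'^Ty'-x^Ty)-a(x'-x)^T(y'-y)-\lambda^Tz'\le\tfrac12|a|\,\|z'-z\|^2 .$$

The vector $\lambda$ vanishes on the positive pairs, so

$$\|\xi\|^2\ge a^2\sum_{x_iy_i>0}(x_i^2+y_i^2)\ge2\tau a^2 .$$

This gives (2.1) with $R=\sqrt{2\tau}$. No larger $R$ is possible: take $z=\xi=z^*$, give $z'$ the first pair $\sqrt\tau(t,1/t)$ and all other pairs zero, and let $t\to1$. □

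### 3.2. The componentwise schemes

**Theorem 3.2.** *Every nonempty closed set $\Sigma\subset\mathbb R^{2m}$ satisfies $\Gamma(\Sigma)\ge5-2\sqrt6>1/10$. If $\Sigma=\Sigma_1^m$ with $\Sigma_1\subset\mathbb R^2$, then $\Gamma(\Sigma)=\sqrt m\,\Gamma(\Sigma_1)\ge\sqrt m/10$.*

*Proof:* We may assume $\delta=\delta(\Sigma)<1/2$. Put $t=(1+\delta)/3$. Let $z,p,q$ have first pairs $(t,t)$, $(2t,0)$, $(0,2t)$, respectively, and all other pairs zero. Then

$$0<t-\delta\le d(z,\Sigma)\le t+\delta<1 .$$

The centre $c$ of Lemma 2.1(a) satisfies $\|c-z\|\le1-t+\delta=2t$. It is at distance at least $1-\delta$ from $p,q\in\mathcal C$. Therefore

$$(1-\delta)^2\le\|c-z\|^2+2t^2\le\tfrac23(1+\delta)^2,$$

that is, $\delta\ge5-2\sqrt6$. Passing from $\Sigma_1$ to $\Sigma_1^m$ preserves the reach and multiplies the Hausdorff distance by $\sqrt m$. □

All schemes of [1] other than $\mathcal M^P_\tau$ are such products. In particular, Theorem 3.1 with $m=1$ gives $\Gamma(\mathcal M^Q_\tau)=\sqrt m$ and $\Gamma(\mathcal M^S_\tau)=\sqrt{m/2}$.

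### 3.3. A hyperbolic regularisation

Define

$$\mathcal H=\Big\{z\ge0\ \Big|\ G(z):=\sum_i\sinh x_i\,\sinh y_i\le\tfrac12\Big\}.$$

This is a symmetric, downward closed regularisation. It lies inside $\mathcal M^A_{1/2}$, and yet no reach is lost.

**Theorem 3.3.** *We have $\operatorname{reach}\mathcal H\ge1$ and $\Gamma(\mathcal H)^2\le\frac12-\frac1{24m}$.*

*Proof:* Let $0<d(\bar z,\mathcal H)<1$. By Lemma 2.2 we may assume $\bar z\ge0$. Use the coordinates $p=x-y$ and $q=x+y$. By symmetry we may assume $\bar p\ge0$.

Let $z$ be a nearest point with $p\ge0$. We claim that

$$p_i-\tanh p_i\le\bar p_i,\qquad q_i-\tanh q_i\le\bar q_i,\qquad i=1,\dots,m.\tag{3.1}$$

The second inequality follows from $z\le\bar z$. For the first we may assume $p_i>0$.

LICQ holds as in Theorem 3.1, so $\xi=\bar z-z=a\nabla G(z)-\lambda$ with $a,\lambda\ge0$ and $\lambda^Tz=0$. Since $\xi\ge0$ and $\xi\neq0$, we have $a>0$ and $G(z)=1/2$. For each positive pair $z_j$,

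$$\|\xi_j\|^2=a^2(\cosh^2x_j\sinh^2y_j+\sinh^2x_j\cosh^2y_j)\ge a^2(\sinh^2p_j+2\sinh x_j\sinh y_j).$$

Put $\theta=p_i-\bar p_i$. If $y_i>0$, then $\theta=a\sinh p_i$. If $y_i=0$, then $\xi_i=(0,\theta)$ and $0\le\theta\le a\sinh p_i$. In both cases, summing over the pairs gives $1>\|\xi\|^2\ge a^2+\theta^2$. Hence $\theta^2\le(1-\theta^2)\sinh^2p_i$, which means $\theta\le\tanh p_i$. This proves (3.1).

In fact every nearest point has $p\ge0$. If $p_i<0<\bar p_i$, exchanging $x_i$ and $y_i$ reduces the distance. If $p_i<0=\bar p_i$, the exchanges produce a nearest point that violates (3.1).

Now put $P_i=\cosh p_i$ and $Q_i=\cosh q_i$. The set $\mathcal H\cap\{p\ge0\}$ becomes the polyhedron

$$1\le P_i\le Q_i,\qquad\sum_i(Q_i-P_i)\le1 .$$

Twice the squared distance to $\bar z$ is a sum of terms $(t-\bar t)^2$, where $t$ runs through the $p_i$ and $q_i$. The derivative of such a term with respect to $\cosh t$ is $2(t-\bar t)/\sinh t$, and

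$$\frac d{dt}\,\frac{t-\bar t}{\sinh t}=\frac{\cosh t}{\sinh^2t}\,(\bar t-t+\tanh t).$$

As $t-\tanh t$ is strictly increasing, (3.1) defines a box in the variables $(P,Q)$, and the squared distance is strictly convex on it. All nearest points lie in this box, so there is only one.

Finally, let $z\in\mathcal H$ and $t_i=\min(x_i,y_i)$. From $\sinh^2t\ge t^2+t^4/3$ we obtain

$$\sum_i\big(t_i^2+t_i^4/3\big)\le\tfrac12.\tag{3.2}$$

So $S=d(z,\mathcal C)^2=\sum t_i^2$ satisfies $S+S^2/(3m)\le1/2$, which implies $S\le\frac12-\frac1{24m}$. □

## 4. OPTIMALITY OF THE AGGREGATED REGULARISATION

### 4.1. Symmetric sets

**Theorem 4.1.** *Let $\gamma_m$ be the infimum of $\Gamma(\Sigma)$ over all nonempty closed symmetric sets $\Sigma\subset\mathbb R^{2m}$. Then*

$$\frac12-\frac{50}{\sqrt m}\ \le\ \gamma_m^2\ \le\ \frac12-\frac1{8\sqrt m}.$$

*Proof:* **Upper bound.** Put $\kappa=1/(2\sqrt m)$, $\eta=\kappa^{3/2}/3$ and $\Sigma=\mathcal H-\eta\mathbf 1$. This set is symmetric and has reach at least $1$. Every point of $\mathcal C$ has squared distance at most $2m\eta^2=\kappa/18$ from it.

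For $z\in\mathcal H$, with $t_i$ and $S$ as above,

$$d(z-\eta\mathbf 1,\mathcal C)^2\le\sum_i\big[(t_i-\eta)^2+\eta^2\big]=T+\frac\kappa{18},\qquad T:=\sum_i(t_i^2-2\eta t_i)\le S .$$

The inequality of arithmetic and geometric means gives $t^4/3+\eta t+\eta t\ge\kappa t^2$ for $t\ge0$. With (3.2) this yields $T\le\frac12-\kappa S\le\frac12-\kappa T$. Since $\kappa\le1/2$, we get $T\le\frac12-\frac\kappa3$. Thus

$$\delta(\Sigma)^2\le\frac12-\frac{5\kappa}{18}\le\frac12-\frac1{8\sqrt m}.$$

**Lower bound.** We start near a point of $\mathcal C$ with many small nonzero pairs and move these pairs to the diagonal one at a time. After each move we project back onto $\Sigma$. If $\delta(\Sigma)$ is too small, the projection cannot undo the gain.

Use the orthonormal coordinates $u=(x-y)/\sqrt2$ and $v=(x+y)/\sqrt2$. Symmetry means invariance under each reflection $u_i\mapsto-u_i$. Suppose that $\operatorname{reach}\Sigma\ge1$ and $2\delta(\Sigma)^2=1-\epsilon$ with $\epsilon\ge100/\sqrt m$. Since $d(z_i,L)\ge|\min(x_i,y_i)|$,

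$$\sum_i(v_i-|u_i|)^2\le1-\epsilon\qquad\text{on }\Sigma.\tag{4.1}$$

Put $\lambda=\epsilon/4$ and $\beta=\sqrt{\epsilon/50}$. For $A\subset\{1,\dots,m\}$ define

$$J_A(z)=\sum_{i\in A}v_i^2-\lambda\sum_{i\notin A}(u_i-\beta)^2 .$$

We claim that for $j=0,\dots,\lfloor m/2\rfloor+1$ there are $A$ and $z\in\Sigma$ with

$$|A|=j,\qquad u_i=0\ \ (i\in A),\qquad J_A(z)\ge-\lambda+4j/m.\tag{4.2}$$

For the last value of $j$ this gives $J_A(z)>1$, in contradiction with (4.1).

For $j=0$, take the point of $\Sigma$ nearest to the point $u=v=\beta\mathbf 1$ of $\mathcal C$. Now assume (4.2) for some $j\le m/2$, and write

$$a^2=\sum_{i\in A}v_i^2,\qquad e^2=\sum_{i\notin A}(v_i-|u_i|)^2,\qquad D^2=\sum_{i\notin A}(u_i-\beta)^2 .$$

Then $a^2+e^2\le1-\epsilon$ and $\lambda D^2\le a^2+\lambda\le1$. At least $m/2$ indices lie outside $A$. By counting, one of them satisfies both

$$|u_i-\beta|\le2D/\sqrt m,\qquad \big|v_i-|u_i|\big|\le2e/\sqrt m .$$

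Because $m\epsilon^2\ge10^4$, we have $2D/\sqrt m\le4/\sqrt{\epsilon m}\le\beta/2$. So $t:=u_i$ is positive, and

$$\frac\epsilon{200}\le t^2\le\frac{9\epsilon}{200},\qquad v_i^2\le2t^2+\frac8m\le\frac\epsilon{10},\tag{4.3}$$

$$v_i^2\ge t^2-\frac{4te}{\sqrt m}\ge t^2-\frac{t^2e^2}2-\frac8m.\tag{4.4}$$

Let $z^\circ$ be obtained from $z$ by setting $u_i=0$. It is the midpoint of $z$ and its reflection, which both lie in $\Sigma$. By Lemma 2.1(b), $z'=\pi(z^\circ)$ is well defined and $h=\|z'-z^\circ\|\le1-\sqrt{1-t^2}$. In particular,

$$h\le t^2,\qquad 2h\le t^2+t^4 .$$

The point $z^\circ$ is fixed by the reflections with index in $A'=A\cup\{i\}$. Its nearest point $z'$ is unique, so it is fixed by them too. Hence $u'_l=0$ for $l\in A'$.

We have $J_{A'}(z^\circ)\ge J_A(z)+v_i^2$ and, by (4.3),

$$\|\nabla J_{A'}(z^\circ)\|\le2\sqrt{a^2+v_i^2+\lambda^2D^2}\le1+a^2+v_i^2+\lambda\le2-e^2-0.65\,\epsilon .$$

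The function $J_{A'}$ is quadratic, with Hessian at least $-2\lambda I$. Using (4.4) and then (4.3),

$$\begin{aligned}J_{A'}(z')-J_A(z)&\ge v_i^2-h\,\|\nabla J_{A'}(z^\circ)\|-\lambda h^2\\&\ge t^2-\frac{t^2e^2}2-\frac8m-\frac{t^2}2\,(2-e^2-0.65\,\epsilon)-\frac54t^4\\&=t^2\,(0.325\,\epsilon-1.25\,t^2)-\frac8m\ \ge\ \frac{\epsilon^2}{800}-\frac8m\ \ge\ \frac4m .\end{aligned}$$

This proves (4.2) for $j+1$ and completes the proof. □

### 4.2. Downward closed regularisations

In this class we obtain more than a bound on the distance: all sets of a given reach contain one explicit region. For $z\ge0$ let $A(z)=\{i\mid x_iy_i>0\}$. With $z_A=(z_i)_{i\in A}$, put

$$\Psi(z_A)=\|z_A\|+2\max_{i\in A}\|z_i\|,\qquad \Phi(z)=\Psi(z_{A(z)}),$$

where $\Phi=0$ on $\mathcal C$. The function $\Phi$ is lower semicontinuous and positively homogeneous on $\mathbb R^{2m}_+$. The following elementary lemma is proved in Appendix A.

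**Lemma 4.1.** *Let $z=(z_j)_{j\in A}\ge0$ satisfy $0<\Psi(z)\le1$. Let $p$ be a subgradient of $\Psi$ at $z$ and $n=p/\|p\|$. Then there are $i\in A$ and $z'=(z'_j)_{j\in A}\ge0$ such that*

$$z_i'\in L,\qquad\|z'-z-n\|<1,\qquad\Psi(z'_{A\setminus\{i\}})<\Psi(z).$$

**Theorem 4.2.** *Let $\Sigma$ be a downward closed regularisation with $\operatorname{reach}\Sigma\ge R>0$. Then $\Sigma$ contains every $z\ge0$ with $\Phi(z)\le R$. Consequently,*

$$\Gamma(\Sigma)\ge\frac1{\sqrt2}\cdot\frac{\sqrt m}{\sqrt m+2}.$$

*Proof:* Suppose the inclusion fails. As $\Sigma$ is closed, there is $z^*\ge0$ outside $\Sigma$ with $\Phi(z^*)<R$. Choose $0<t<d(z^*,\Sigma)$ with $\Phi(z^*)\le R-t$, and rescale so that $R-t=1$. Put

$$\Omega=\{z\ge0\mid d(z,\Sigma)\ge t\},\qquad\phi=\inf_\Omega\Phi\le1 .$$

For $\eta>0$, let $z^\eta$ minimise $\Phi(z)+\eta\|z\|^2$ on $\Omega$. As $\eta\to0$, we have $\Phi(z^\eta)\to\phi$. Also $\eta\|z^\eta\|^2$ stays bounded, so $\eta z^\eta\to0$. Moreover $d(z^\eta,\Sigma)=t$, since otherwise $z^\eta$ could be moved towards the origin.

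Let $n^\eta$ be the gradient of $d(\cdot,\Sigma)$ at $z^\eta$. By Lemma 2.1(a), after scaling, the open ball of radius $R$ centred at $z^\eta+n^\eta$ misses $\Sigma$. Hence

$$z\ge0,\quad\|z-z^\eta-n^\eta\|<1\quad\Longrightarrow\quad z\in\Omega.\tag{4.5}$$

By Lemma 2.2, $0\le\pi(z^\eta)\le z^\eta$. So the unit vector $n^\eta$ vanishes in every coordinate in which $z^\eta$ vanishes.

Pass to a sequence $\eta\to0$ along which $A=A(z^\eta)$ is constant. On the relatively open face of the orthant that contains $z^\eta$, the function $\Phi$ equals the convex function $\Psi(z_A)$. The Lagrange multiplier rule on this face gives

$$p^\eta+2\eta z^\eta=\mu_\eta n^\eta,\qquad\mu_\eta\ge0,$$

where $p^\eta\in\partial\Psi(z^\eta_A)$ is extended by zeros. Note that $1\le\|p^\eta\|\le3$ and $\|z_A^\eta\|\ge d(z^\eta,\mathcal C)\ge t$.

Along a subsequence, $z^\eta_A\to z_A\ne0$ and $p^\eta\to p\in\partial\Psi(z_A)$. Then $n^\eta\to p/\|p\|$ and $\Psi(z_A)=\phi$. Apply Lemma 4.1 to $z_A$, and complete the resulting vector $z'$ with the pairs $z_j^\eta\in L$, $j\notin A$. For small $\eta$ the completed point lies in $\Omega$ by (4.5), and its value of $\Phi$ is less than $\phi$. This is a contradiction.

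For the last assertion take $z=c\mathbf 1$ with $\sqrt2\,c\,(\sqrt m+2)=R$. Then $\Phi(z)=R$ and $d(z,\mathcal C)=c\sqrt m$. □

## 5. EQUATIONS AND NON-DEGENERACY

The smoothing $\mathcal M^P_\tau$ uses one equation, and $\mathcal M^Q_\tau$ uses $m$. We now show that this number governs the quotient.

**Definition 5.1.** *A nonempty set $\Sigma=\{z\mid h(z)=0,\ c(z)\le0\}$, with $C^1$ maps $h:\mathbb R^{2m}\to\mathbb R^k$ and $c:\mathbb R^{2m}\to\mathbb R^l$, is a C-regular system with $k$ equations if LICQ holds on $\Sigma$ and*

$$\xi_{x_i}\,\xi_{y_i}\ge0\qquad\text{for all }z\in\Sigma,\ \xi\in N(z),\ i=1,\dots,m.\tag{5.1}$$

For a scheme obtained by rescaling $\Sigma$, condition (5.1) is necessary for all limits of KKT points to be C-stationary. Indeed, $tz$ is a KKT point on $t\Sigma$ of the linear function with gradient $-\xi$. As $t\to0$ it tends to the origin, where the MPCC multipliers are $-\xi$.

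The set $\mathcal M^P_\tau$ is C-regular. In the notation of Theorem 3.1, $\xi_{x_i}\xi_{y_i}=a^2x_iy_i$ if $z_i\ne0$, and $\xi_i=-\lambda_i\le0$ if $z_i=0$.

For a C-regular system let $E(z)$ be the span of the gradients of $h$, and put

$$\ell_i(z)=\max\{\|\xi_i\|\mid\xi\in E(z),\ \|\xi\|\le1\}\in[0,1].$$

By (5.1), the image of $E(z)$ under $\xi\mapsto\xi_i$ has dimension at most one. So $\ell_i^2=\sum_j\|\xi^j_i\|^2$ for any orthonormal basis $(\xi^j)$ of $E(z)$. It follows that

$$\sum_i\ell_i(z)^2=k.\tag{5.2}$$

In particular $k\le m$.

We use the following invariance theorem [4, Chapter 4, Theorem 2.4]. Let $F$ be a nonempty compact convex set such that $\min_{e\in F}\xi^Te\le0$ for all $z\in\Sigma$ and $\xi\in N(z)$. Then from each point of $\Sigma$ there starts a Lipschitz curve in $\Sigma$, defined for all positive times, with velocity in $F$ almost everywhere.

**Lemma 5.1.** *Let $\Sigma$ be C-regular, $z\in\Sigma$ and $1\le i\le m$.*

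*(a) By changing only the pair $z_i$, and staying in $\Sigma$, one can give $x_i-y_i$ any prescribed value.*

*(b) Let $\operatorname{reach}\Sigma\ge1$, $\ell=\ell_i(z)$ and $\rho=\|z_i\|$. By changing only $z_i$, and staying in $\Sigma$, one can make one of its coordinates at most $(\ell+\rho)/\sqrt2-\ell$, while the other has modulus at most $\ell+\rho$.*

*Proof:* Let $F$ be the segment between the coordinate vectors $e_{x_i}$ and $-e_{y_i}$. By (5.1), the invariance theorem applies to both $F$ and $-F$. Along the resulting curves $x_i-y_i$ increases, respectively decreases, with unit speed. This proves (a).

For (b), choose $\xi\in E(z)$ with $\|\xi\|\le1$, $\xi_i=(\alpha,\beta)\ge0$ and $\|\xi_i\|=\ell$. Suppose that $y_i+\beta\le x_i+\alpha$; the other case is the same with $-F$. Then $y_i+\beta\le(\rho+\ell)/\sqrt2$.

Along the curve for $F$, the $i$-th pair is $z_i+(a,-b)$, with $a,b$ nondecreasing and $a+b\to\infty$. By (2.1), $\alpha a-\beta b\le(a^2+b^2)/2$, that is,

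$$(a-\alpha)^2+(b+\beta)^2\ge\ell^2 .$$

Stop at the first time at which $a=\alpha$ or $b=\ell-\beta$. By this inequality, $b=\ell-\beta$ and $a\le\alpha$ at that time. The pair $(x_i+a,\ y_i+\beta-\ell)$ is as required. □

**Theorem 5.1.** *Let $1\le k\le m$.*

*(a) Every C-regular system with $k$ equations has $\Gamma\ge\sqrt k/42$, and there is one with $\Gamma=\sqrt k$.*

*(b) For $k=m$, the least value of $\Gamma$ among C-regular systems is $(3-2\sqrt2)\sqrt m$.*

*Proof:* (a) Let $\delta=\delta(\Sigma)<\infty$ and $K=\{\zeta\in\mathbb R^2\mid\|\zeta\|\le7\,d(\zeta,L)\}$. The cone $K$ contains the diagonal, so $\Sigma\cap K^m$ is nonempty by Lemma 5.1(a). It is compact, because $\|z\|\le7\delta$ on it. Let $z$ maximise $d(z,\mathcal C)$ on this set.

Suppose that $\|z_i\|<\ell/6$ for some $i$, where $\ell=\ell_i(z)$. Lemma 5.1(b) gives a new pair $z_i'$ with a coordinate $-\epsilon$, where

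$$\epsilon>\Big(1-\frac7{6\sqrt2}\Big)\ell>0.175\,\ell .$$

Its other coordinate has modulus at most $7\ell/6\le20\epsilon/3$. So $\|z_i'\|\le7\epsilon$ and $z'_i\in K$. But $d(z_i',L)\ge\epsilon>\|z_i\|\ge d(z_i,L)$, which contradicts maximality. Thus $\ell_i(z)\le6\|z_i\|$ for all $i$, and (5.2) gives $\sqrt k\le6\|z\|\le42\,\delta$.

For the example, split the pairs into $k$ nonempty blocks and use $\mathcal M^P_\tau$ in each block. By Theorem 3.1 and its proof, the product has reach $\sqrt{2\tau}$ and distance $\sqrt{2k\tau}$.

(b) Now (5.2) forces $\ell_i\equiv1$. Start from $z\in\Sigma$ with $\|z\|\le\delta$, and apply Lemma 5.1(b) to each pair in turn. The final point $z'\in\Sigma$ satisfies

$$d(z_i',L)+\|z_i\|/\sqrt2\ge1-1/\sqrt2,\qquad i=1,\dots,m.$$

Taking Euclidean norms gives $(1+1/\sqrt2)\,\delta\ge(1-1/\sqrt2)\sqrt m$, which is the bound.

For equality, let $\delta_1=3-2\sqrt2$ and $B=[1-\delta_1,\infty)^2$. The curve $\Sigma_1=\{\zeta\mid d(\zeta,B)^2=1\}$ bounds the optimal smoothing of the quadrant in [11]. It consists of two rays and a quarter of a unit circle, has reach $1$, and is C-regular. Since $\sqrt2(1-\delta_1)=1+\delta_1$, its Hausdorff distance to $L$ is $\delta_1$. Now take $\Sigma_1^m$. □

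Recall that a KKT point is *non-degenerate* if LICQ holds, the multipliers of the active inequalities are nonzero, and the Hessian of the Lagrangean is non-singular on the tangent space. The MPCC

$$\min\|x-y-\mathbf 1\|^2\quad s.t.\quad(x,y)\in\mathcal C\tag{5.3}$$

has the unique solution $(\mathbf 1,0)$. This solution is non-degenerate in the MPCC sense: MPCC-LICQ holds, no pair is biactive, and the reduced Hessian is $2I$.

**Corollary 5.1.** *Let $\Sigma$ be a C-regular system with $C^2$ data. If the objective of (5.3) has a non-degenerate global minimiser on $\Sigma$, then $k=m$ and $\Gamma(\Sigma)\ge(3-2\sqrt2)\sqrt m$.*

*Proof:* By Lemma 5.1(a) the minimum on $\Sigma$ is zero. At a global minimiser the gradient therefore vanishes, and by LICQ so do all multipliers. Non-degeneracy then excludes active inequalities, so the tangent space has dimension $2m-k$. The Hessian of the Lagrangean is that of the objective, which has rank $m$. Hence $2m-k\le m$. Thus $k=m$, and Theorem 5.1(b) applies. □

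The degeneracy in this proof comes from vanishing non-biactive multipliers, as in [1, Example 4.2] and [7]. The corollary concerns schemes that preserve *every* non-degenerate minimiser. If these multipliers are required to be nonzero, fewer equations can suffice, as [7] shows for $\mathcal M^S_\tau$.

## 6. CONCLUSIONS

At equal Hausdorff distance, aggregating the constraints of $\mathcal M^Q_\tau$ or $\mathcal M^S_\tau$ multiplies the reach by exactly $\sqrt m$. Among symmetric sets, and among downward closed regularisations, no other construction improves on $\mathcal M^A_\tau$ by more than a factor $1+O(m^{-1/2})$. For symmetric sets this order is exact. The set $\mathcal M^Q_\tau$ loses the factor $\sqrt m$, but so does every C-regular $C^2$ scheme that preserves all non-degenerate minimisers.

Some questions remain open. For arbitrary closed sets we have only shown that the best quotient lies between $5-2\sqrt6$ and $1/\sqrt2$, and we do not know whether it tends to $1/\sqrt2$. For downward closed regularisations, the order of its gap to $1/\sqrt2$ lies between $m^{-1}$ and $m^{-1/2}$. The constants $50$ and $42$ were not optimised; in particular, the lower bound of Theorem 4.1 is informative only for $m>10^4$.

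## A. PROOF OF LEMMA 4.1

Put $a=\|z\|$, $\beta=\max_j\|z_j\|$, $b=\beta/a\in(0,1]$ and $\phi=\Psi(z)=a(1+2b)\le1$. The subgradient has the form

$$p_j=z_j/a+2\omega_jz_j/\beta,$$

where $(\omega_j)$ is a probability vector supported on the pairs of norm $\beta$. There are at most $b^{-2}$ such pairs. So, if $\omega=\omega_i$ is the largest weight, then $\omega\ge b^2$. We have

$$p^Tz=\phi,\qquad\|p_i\|=b+2\omega,\qquad\|p\|^2=1+4b+4\sum_j\omega_j^2\le1+4b+4\omega .$$

Let

$$\mu=\frac{\beta^2}{2a\phi}=\frac{b^2}{2(1+2b)} .$$

Define $z_j'=(1+\mu)z_j$ for $j\ne i$, and let $z_i'$ be a point of $L$ nearest to $z_i+n_i\ge0$. Then

$$\Psi(z'_{A\setminus\{i\}})\le(1+\mu)\big(\sqrt{a^2-\beta^2}+2\beta\big)\le(1+\mu)(1-\mu)\phi<\phi .$$

It remains to estimate the distance. Put $X=\|n_i\|/\beta$ and $Y=1/(a\|p\|)$. The $i$-th pair contributes at most $(\beta+\|n_i\|)^2/2$ to the squared distance, so

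$$\|z'-z-n\|^2\le\mu^2a^2-2\mu\Big(\frac\phi{\|p\|}-\beta\|n_i\|\Big)+1-\|n_i\|^2+\frac{(\beta+\|n_i\|)^2}2\le1-\beta^2W,$$

where

$$W=\frac{(X-1)^2}2-2\mu X-(1-Y)-\frac{b^2}4 .$$

We show that $W>0$. Since $\omega\ge b^2$, there is $\sigma\ge0$ with $1+2\omega/b=(1+2b)(1+\sigma)^2$. Then $1+4b+4\omega=(1+2b)\big(1+2b(1+\sigma)^2\big)$. As $a\le1/(1+2b)$,

$$Y^{-2}\le1+\frac{2b}{1+2b}\,(2\sigma+\sigma^2)\le\min\big\{(1+\sigma)^2,\ 1+4b\sigma+\sigma^2\big\}.$$

Consequently,

$$1-Y\le2b\sigma+\frac{\sigma^2}2,\qquad X=\Big(1+\frac{2\omega}b\Big)Y\ge X_0:=(1+2b)(1+\sigma).$$

The function $(X-1)^2/2-2\mu X$ increases for $X\ge1+2b$. At $X_0$ we have

$$\frac{(X_0-1)^2}2\ge2b^2+2b\sigma+4b^2\sigma+\frac{\sigma^2}2,\qquad2\mu X_0=b^2(1+\sigma).$$

Therefore $W\ge\frac34b^2+3b^2\sigma>0$. □
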